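# Exactly Balanced Clusterings in Almost Linear Time for Every $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balanced clustering asks for a cheap partition of $n$ points into $k$ clusters of controlled sizes. Ding showed that the problem can be approximated in nearly linear time when $k$ is a constant. We remove the restriction on $k$ in the strictest case, where every cluster must contain exactly $n/k$ points. For every fixed $\epsilon>0$, we give constant factor approximations for exactly balanced $k$-median and $k$-means in $\mathbb R^d$ in $O(dn^{1+\epsilon})$ time, up to a factor polylogarithmic in the spread ratio. In an abstract metric space the corresponding time is $(nk)^{1+o(1)}$. Neither the cluster sizes nor the number of clusters is violated. To our knowledge, no constant factor has been published for these problems even in polynomial time. Our main tool is an almost linear time algorithm that rounds a fractional mass distribution on a graph to an integral one, at a transportation cost within a constant factor of the minimum.

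## 1 Introduction

In $k$-median and $k$-means clustering, we choose $k$ centers so that the sum of the distances, or squared distances, from the points to their centers is small. Many applications also prescribe the cluster sizes. A typical one is to dispatch a large data set to $k$ machines, so that similar items stay together and all machines have the same load [12]. In such applications $n$, $d$ and $k$ can all be large.

We use the problems of Ding [13], with the lower and upper size bounds both equal to $n/k$.

**Definition 1.** Let $P$ be a multiset of $n$ points in $\mathbb R^d$, let $k$ divide $n$, and let $z\in\{1,2\}$. The exactly balanced clustering problem asks for a partition $P_1,\dots,P_k$ with every $|P_j|=n/k$, and for centers $c_1,\dots,c_k\in\mathbb R^d$, minimizing
$$\sum_{j=1}^k\sum_{p\in P_j}\|p-c_j\|^z .$$
We call it exact $k$-BMedian for $z=1$ and exact $k$-BMeans for $z=2$. In the metric versions, $P$ lies in an abstract metric space and $c_j\in P_j$ is required.

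**Remark 1.** Let OPT be the minimum cost when points may be split fractionally and every center receives exactly $n/k$ points. This is at most the optimum of Definition 1, and we compare our solutions with it. OPT is also defined when $k$ does not divide $n$. In that case our clusters have sizes $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. We assume throughout that all nonzero distances lie in $[1,\Delta]$.

### 1.1 Related Work and Our Main Result

For constant $k$, Ding and Xu [14] and Bhattacharya et al. [2] generate a short list of $k$-tuples that contains nearly optimal centers. Ding [13] evaluates each tuple through a spatial partition and obtains linear or nearly linear running times. Both the list and the partition have size exponential in $k$. The parameterized algorithms of [1, 9] also take time exponential in $k$.

For general $k$, the closest results concern capacitated clustering, where our problem is the case of capacity $n/k$. The best published factor for capacitated $k$-median without violations is $O(\log k)$, by tree embedding and dynamic programming [1]. Constant factors are known if the number of centers [22] or the capacities [4] may be exceeded by a factor $1+\epsilon$. See Dai and Li [10] and Cheng et al. [7] for the latest results of this kind. Dick et al. [12] treat two-sided bounds, again with violations. Practical methods for exact balance alternate between a transportation problem and an update of the centers [23, 24], and have no worst-case guarantee. Without size constraints, constant factors are achievable in almost linear time [15].

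**Our main result.** Exact $k$-BMedian and $k$-BMeans have constant factor approximations in almost linear time, for every $k$ and every dimension (Theorem 2). In a metric space, the running time is sub-linear in the size of the distance matrix whenever $k\le n^{1-\Omega(1)}$ and $\Delta$ is polynomial (Corollary 1).

Give each point mass $k/n$. A balanced clustering then moves the mass so that every location holds an integer amount. The difficulty is that a tiny surplus may have to travel very far. A method that treats the distance scales one after another may pay the optimum again at each scale, and its own rounding errors create new surpluses.

At each scale we solve a flow problem in which mass may be left in place for a penalty. We collapse the regions where this flow is expensive, and we round only there. The key fact is that the flow can be expensive only near places where the unknown optimum is expensive. A collapse uses up that part of the optimum, so it is not charged again.

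Collapsing regions to pay for a solution goes back to the moats of Goemans and Williamson [17]. Our treatment of integer charges is inspired by the ball constructions of Jerrard and Sandier [20, 26], and uses a Vitali covering. All flows are computed by the almost linear time algorithms of [3, 6].

Section 2 solves the rounding problem on graphs. Section 3 derives the clustering algorithms.

## 2 Computing a Nearly Best Integer Rounding

Let $G=(V,E)$ be a connected graph with $m$ edges and nonnegative integer lengths $\ell$. Orient the edges arbitrarily. A flow $f\in\mathbb R^E$ has cost $\sum_e\ell(e)|f(e)|$, and $\partial f(v)$ is its net outflow at $v$. For $x\in\mathbb R^V$ we write $x(S)=\sum_{v\in S}x(v)$, $|x|(S)=\sum_{v\in S}|x(v)|$ and $|x|=|x|(V)$. If $x(V)=0$, then $W(x)$ is the minimum cost of a flow with $\partial f=x$. We write $x\equiv x'$ if $x-x'$ is integral.

**Definition 2.** Suppose all lengths are positive, with sum $\Lambda$. Let $b\in\frac1q\mathbb Z^V$ have an integer total. The *integer rounding problem* is to find $y\in\mathbb Z^V$ with $y(V)=b(V)$ that minimizes $W(b-y)$. Its optimal value is $W^*$.

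Rounding along a spanning tree shows that $W^*\le\Lambda$.

A minimum cost flow with integer data bounded by $N$ has an integral optimum computable in $m^{1+o(1)}\log^{O(1)}N$ time [3, 6]. For the uncapacitated problem $W(x)$, we can also make the support a forest in $\tilde O(m)$ further time, by cancelling cycles with dynamic trees [27].

### 2.1 Flows with Penalties

We view each edge as a segment of its length. For a vertex set $S$, let $B(S,t)$ be the set of all points, including interior points of edges, within distance $t$ of $S$.

For a nonnegative $1$-Lipschitz function $\pi$ on $V$, define
$$\|x\|_\pi=\min_{x=\partial f+\sigma}\ \sum_e\ell(e)|f(e)|+\sum_v\pi(v)|\sigma(v)| .$$
We regard an integer vector $x$ as $|x(v)|$ unit *charges* at each $v$, with the sign of $x(v)$. A *matching* $M$ pairs some positive charges with negative ones. Its length $|M|$ is the sum of the distances of its pairs.

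**Lemma 1.**

(i) $\|x\|_\pi=\max\{\langle\psi,x\rangle:\ \psi\text{ is }1\text{-Lipschitz and }|\psi|\le\pi\}$.

(ii) If $x$ is integral, $\|x\|_\pi$ is the minimum, over matchings $M$, of $|M|$ plus the sum of $\pi$ over the unmatched charges.

(iii) Let $\pi=\max\{t-\mathrm{dist}(\cdot,S),0\}$, and suppose $x=\partial f+\sigma$ at the vertices of $B(S,t)$. Then $\|x\|_\pi$ is at most the cost of $f$ inside $B(S,t)$ plus $t\,|\sigma|(B(S,t))$.

*Proof.* Add a ground vertex, joined to each $v$ by an edge of length $\pi(v)$. Then $\|x\|_\pi$ is a minimum cost flow value. Part (i) is linear programming duality. Part (ii) follows from integrality and path decomposition, since the direct edge is a shortest route to the ground.

For (iii), a feasible $\psi$ vanishes outside $B(S,t)$. Across an edge $e=uv$ it changes by at most $\min\{\ell(e),\pi(u)+\pi(v)\}$, which is the length of $e\cap B(S,t)$. Now apply (i). ∎

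Fix a constant penalty $r$. The *cost measure* of a decomposition $x=\partial f+\sigma$ has density $|f(e)|$ along each edge $e$ and an atom $r|\sigma(v)|$ at each vertex $v$. An optimal decomposition is also nearly optimal in every region.

**Lemma 2.** Let $\mu$ be the cost measure of an optimal decomposition of $x$ for penalty $r$. Let $\mu'$ be that of any other decomposition of $x$. Then, for all $S$ and $t$,
$$\mu(B(S,t))\le 3\,\mu'(B(S,t+4r)).$$

*Proof.* View both decompositions as flows in the graph with the ground vertex. Take an optimal $\psi$ in Lemma 1(i), set it to zero at the ground, and extend it linearly along edges. By complementary slackness, $\psi$ drops at unit rate along the optimal flow.

The optimal flow and the reverse of the other flow, placed on separate copies of the edges, form a circulation. Decompose it into weighted directed cycles. Restrict each cycle to $B(S,t+4r)$ together with the ground edges at its vertices, and cut it at the ground.

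Consider a resulting piece that meets $B(S,t)$. Let $\alpha$ be its length on the optimal flow and $\alpha'$ its length on the other flow. Then $\alpha-\alpha'$ is at most the drop of $\psi$ along the piece.

If the piece is closed or has both ends at the ground, then $\alpha\le\alpha'$. Otherwise one end is at distance $t+4r$ from $S$, so $\alpha+\alpha'\ge4r$. Since $|\psi|\le r$, we get $\alpha-\alpha'\le 2r\le(\alpha+\alpha')/2$, and hence $\alpha\le3\alpha'$. Sum over these pieces with their weights. ∎

We also need two standard routines, proved in the Appendix.

**Lemma 3.** Let $\mu$ be a measure given by edge densities and vertex atoms, and let $t\ge0$ and $\theta>0$. The following tasks take $\tilde O(m)$ expected time.

(i) With high probability, mark every vertex $v$ with $\mu(B(v,t))\ge\theta$ and no vertex with $\mu(B(v,t))<\theta/2$.

(ii) In a given vertex set, find a maximal subset with pairwise distances greater than $t$.

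### 2.2 Collapsing the Expensive Regions

Set $\delta=2^{-9}$, $K=2^{18}$ and $r_i=4^i$. The last round $T=O(\log(2q\Lambda))$ is fixed in Section 2.4. The graph stays the same throughout, but its lengths change. A subscript $i$ on $B$, $\mathrm{dist}$ or $W$ refers to the lengths $\ell_i$.

> **Algorithm 1: Collapsing**
>
> Let $\ell_0=\ell$ and $S_{-1}=\emptyset$. Let $y_0$ be $b$ rounded to the nearest integers. For $i=0,1,\dots,T$:
>
> 1. Compute an optimal decomposition $b-y_i=\partial f_i+\sigma_i$ for lengths $\ell_i$ and penalty $r_i$, with entries in $\frac1q\mathbb Z$. Let $\mu_i$ be its cost measure. If $i=T$, stop.
> 2. Mark vertices by Lemma 3(i), with $\mu_i$, $t=10r_i$ and $\theta=\delta r_i$. Let $Y_i$ be a maximal set of marked vertices with pairwise distances greater than $20r_i$.
> 3. Choose the *seeds*. With probability $1/8$ let $S_i=Y_i\cup S_{i-1}$. Otherwise let $S_i=Y_i$.
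> 4. Draw $R_i$ uniformly from $\{Kr_i,\dots,2Kr_i-1\}$, and let $A_i=B_i(S_i,R_i)$. An edge is *inner* if it lies in $A_i$. It is *cut* if it meets $A_i$ and is not inner.
> 5. Define $\ell_{i+1}$. Inner edges get length $0$. A cut edge loses its part in $A_i$ and gains a *toll* of length $r_i$. Other edges are unchanged.
> 6. In each connected component $Q$ of $A_i$, choose one seed as its root. Obtain $y_{i+1}$ from $y_i$ by adding to each root the integer nearest to $\sigma_i(Q)$.

An edge of length zero is never cut, so it keeps length zero.

The tolls limit the later use of a collapsed region as a shortcut. The coin in Step 3 gives everything just outside $A_i$ a constant chance of being collapsed in the next round. This matters in high dimension, where the boundary layer of a ball can outweigh its interior.

In the analysis we assume that all markings are correct. Formally, we analyze the process in which a wrong marking is replaced by a correct one. It agrees with Algorithm 1 with high probability.

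### 2.3 Charging the Collapses to the Optimum

For the analysis only, we maintain a flow $\gamma_i$, an integer vector $h_i$ and a measure $\nu_i$ such that
$$b-y_i=\partial\gamma_i+h_i. \tag{1}$$
The charges of $h_i$ are our current rounding errors, and $\nu_i$ is the remaining budget. The measure $\nu_i$ consists of vertex atoms and, on each edge of positive length, a constant density at least $|\gamma_i(e)|$.

Every vertex $u$ with $h_i(u)\ne0$ has a *birth round* $\beta(u)\le i$ with two properties:

- **(a)** $\nu_i(\{u\})\ge r_{\beta(u)}|h_i(u)|$.
- **(b)** $\mathrm{dist}_j(u,S_j)>R_j+10r_j$ whenever $\beta(u)\le j<i$.

Initially, take an optimal rounding $y^*$, an optimal flow $\gamma_0$ for $b-y^*$, and $h_0=y^*-y_0$. All birth rounds are $0$. Let $\nu_0$ have densities $|\gamma_0(e)|$ and atoms $|h_0(u)|$. Since $|b(u)-y_0(u)|\le1/2$, equation (1) gives $|h_0(u)|\le2|\partial\gamma_0(u)|$. All lengths are at least $1$, so
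$$\nu_0(G)\le5W^*. \tag{2}$$

We use (b) as follows. Let $\beta(u)\le j<i$. The ball $B_j(u,10r_j)$ avoids the collapsed regions of rounds $j,\dots,i-1$. So it is still the ball $B_i(u,10r_j)$, and $y_i=y_j$ on it. Also, $u$ was not marked in round $j$, since marked vertices lie within $20r_j$ of $S_j$. Therefore
$$\mu_j(B_j(u,10r_j))\le\delta r_j,\qquad\text{and}\qquad h_i=\partial(f_j-\gamma_i)+\sigma_j\ \text{ on this ball}. \tag{3}$$

The next lemma is the core of the analysis. It says that the budget pays locally for all rounding errors, with a constant independent of the number of rounds.

**Lemma 4.** For every vertex set $X$, the charges of $h_i$ have a matching $M$ in which every pair has distance at most $r_i$, and
$$|M|+r_i\cdot\#\{\text{unmatched charges in }X\}\le110\,\nu_i(B_i(X,r_i)).$$

*Proof.* We omit the subscript $i$ from $h$, $\nu$ and $B$, and put $\bar\nu=\nu(B(X,r_i))$. For a charged vertex $u\in X$, let $\lambda(u)$ be the largest $j\le i$ with $\nu(B(u,r_j))\ge\delta r_j$. By (a), it exists and $\lambda(u)\ge\beta(u)$. Call $u$ *new* if $\beta(u)=i$, *low* if $\lambda(u)\le i-2$, and *high* otherwise.

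*Low vertices.* Put $s_u=r_{\lambda(u)}$. The maximality of $\lambda(u)$ gives
$$\nu(B(u,s_u))\ge\delta s_u,\qquad \nu(B(u,16s_u))<16\delta s_u. \tag{4}$$
Scan the low vertices in order of nonincreasing $s_u$. Select $u$ if $B(u,s_u)$ is disjoint from the balls selected before. Every low vertex is then within $2s_u$ of some selected $u$.

For a selected $u$, let $\pi=\max\{4s_u-\mathrm{dist}(\cdot,u),0\}$. Apply Lemma 1(iii), using (3) with $j=\lambda(u)$ and using (4). We obtain
$$\|h\|_\pi\le16\delta s_u+4\delta s_u=20\delta s_u<s_u .$$
Since $\pi\ge s_u$ on $B(u,3s_u)$, an optimal matching in Lemma 1(ii) matches every charge in that ball. Let $M_u$ consist of its pairs with an end in that ball. Then $|M_u|\le20\delta s_u$, and these pairs lie in $B(u,4s_u)$.

The matchings $M_u$ may overlap, so we separate them. Fix a selected $u$. Consider the selected $v$, equal to $u$ or later in the scan, for which $M_v$ has an end in $B(u,3s_u)$. Each is within $7s_u$ of $u$, so their disjoint balls $B(v,s_v)$ lie in $B(u,8s_u)$. By (4), their radii sum to less than $16s_u$. Their matchings therefore have total length less than $320\delta s_u<s_u$.

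A pair at distance $l$ has exactly one end in $B(u,t)$ only for $t$ in an interval of length at most $l$. Hence some $t_u\in[2s_u,3s_u]$ separates no pair of $M_u$ and no pair of any later $M_v$.

Assign each charge to the first selected $u$, if any, whose ball $B(u,t_u)$ contains it. If a charge is assigned to $u$, then so is its partner in $M_u$: neither $B(u,t_u)$ nor an earlier ball separates them. So these pairs form a single matching $M^1$. It covers all charges at low vertices, and
$$|M^1|\le\sum_u20\delta s_u\le20\bar\nu .$$

*High vertices.* Let $X'$ be the set of high vertices, and suppose it is nonempty. Put $s=r_{i-1}$ and $\pi=\max\{s-\mathrm{dist}(\cdot,X'),0\}$. Choose a maximal subset of $X'$ with pairwise distances greater than $8s$.

The balls of radius $4s$ around its members are disjoint, and each has $\nu$-measure at least $\delta s$. The balls of radius $9s$ cover $B(X',s)$, and each has $\mu_{i-1}$-measure at most $\delta s$ by (3). Thus $\mu_{i-1}(B(X',s))\le\bar\nu$. Lemma 1(iii) and (3) give $\|h\|_\pi\le2\bar\nu$.

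Let $h'$ consist of the charges not covered by $M^1$. Then $\|h'\|_\pi\le\|h\|_\pi+|M^1|\le22\bar\nu$. Let $M^2$ be an optimal matching for $h'$ in Lemma 1(ii). By optimality, its pairs have distance at most $2s$. An unmatched charge in $X'$ pays $s=r_i/4$. So $|M^2|$, plus $r_i$ for each such charge, is at most $88\bar\nu$.

*New vertices.* By (a), paying $r_i$ for all their charges costs at most $\bar\nu$.

The matching $M=M^1\cup M^2$ proves the lemma. ∎

**Lemma 5.** For all $S$ and $t$, we have $\mu_i(B_i(S,t))\le333\,\nu_i(B_i(S,t+5r_i))$.

*Proof.* Apply Lemma 4 to the vertices of $B_i(S,t+4r_i)$. Add to $\gamma_i$ a unit flow along a shortest path for each pair. By (1), this flow and the unmatched charges form a decomposition of $b-y_i$. Its cost in $B_i(S,t+4r_i)$ is at most $111\,\nu_i(B_i(S,t+5r_i))$. Apply Lemma 2. ∎

For $i<T$, define
$$a_i=\nu_i(B_i(S_i,3Kr_i)),\qquad D_i=\nu_i(A_i),\qquad F_i=\sum_{e\text{ cut in round }i}|f_i(e)|.$$
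Set $a_T=D_T=\nu_T(G)$.

**Lemma 6.** Equation (1) and properties (a) and (b) can be maintained so that $\nu_{i+1}(G)=\nu_i(G)-D_i+J_i$, where
$$\mathbb E[J_i]\le12000\,a_i/K,\qquad \mathbb E[r_iF_i]\le a_i .$$
The expectations are over $R_i$, conditioned on all earlier choices.

*Proof.* Write $r=r_i$ and $R=R_i$. Before drawing $R$, apply Lemma 4 to the set $X$ of vertices in $B_i(S_i,2Kr+10r)$. We obtain $M$ with
$$|M|+r\cdot\#\{\text{unmatched charges in }X\}\le110a_i. \tag{5}$$
Fix a shortest path for each pair. After drawing $R$, update as follows.

1. Delete the part of $\nu_i$ in $A_i$. A cut edge keeps its density on its new length.
2. For each pair with an end within $R+10r$ of $S_i$, delete its two charges. Add a unit flow along its path to $\gamma$, and raise the density on the edges of the path by one.
3. Move the remaining charges of each component of $A_i$ to its root, changing $\gamma$ on inner edges only. Subtract from the root's charge the integer that Algorithm 1 adds to $y$.
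4. Every charged vertex within $R+10r$ of $S_i$ gets birth round $i+1$, and an additional atom of $4r$ per charge.

Equation (1) is preserved. Step 3 needs no budget, because inner edges now have length zero. All other charged vertices keep their atoms, gain no charges, and satisfy (b) for $j=i$. It remains to bound the added measure $J_i$.

If an edge is cut at the integer radius $R$, its covered length grows by at least one at radius $R+1$. So the probability that $e$ is cut is at most the length of $e\cap B_i(S_i,2Kr)$ divided by $Kr$.

Let $\Phi$ be the sum, over the cut edges, of $|f_i(e)|$, the density of $\nu_i$, and the number of paths of $M$ through $e$. By Lemma 5 and (5),
$$\mathbb E[r\Phi]\le(333+1+110)\,a_i/K=444\,a_i/K .$$
This proves the bound on $F_i$. The tolls add at most $r\Phi$ to the measure.

Let $Q$ be a component of $A_i$. By (1), the new charge at its root equals $\partial(f_i-\gamma_{i+1})(Q)$ plus the rounding error of $\sigma_i(Q)$. The charge is an integer, and the error is at most $1/2$ in absolute value. So the charge is at most $2|\partial(f_i-\gamma_{i+1})(Q)|$ in absolute value. Only cut edges leave $Q$, and each meets at most two components. Thus the roots hold at most $4\Phi$ charges, and their atoms total at most $16r\Phi$.

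A path of $M$ has length at most $r$. It adds measure outside $A_i$ only if the distance from its positive end to $S_i$ lies in $(R-r,R+11r]$. This has probability at most $12/K$. An unmatched charge outside $A_i$ receives an atom only if its distance lies in $(R,R+10r]$. This has probability at most $10/K$. By (5), these two contributions together have expectation at most $40\cdot110\,a_i/K$.

In total, $\mathbb E[J_i]\le(17\cdot444+4400)\,a_i/K\le12000\,a_i/K$. ∎

**Lemma 7.** Let $\Gamma=\sum_{i\le T}a_i+\sum_{i<T}r_i(F_i+|S_i|)$. Then $\mathbb E[\Gamma]\le C_0W^*$ for an absolute constant $C_0$.

*Proof.* Consider the part of $B_i(S_i,3Kr_i)$ outside $A_i$. Its $\nu_i$-measure is $a_i-D_i$. A shortest path from any of its points reaches $A_i$ within distance $2Kr_i$, and acquires at most two tolls. So under $\ell_{i+1}$ this part lies within $4Kr_i=Kr_{i+1}$ of $S_i$.

If the next coin retains $S_i$, all of this part lies in $A_{i+1}$. Hence
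$$\mathbb E[a_i]\le\mathbb E[D_i]+8\,\mathbb E[D_{i+1}].$$
For $i=T-1$, the same inequality holds by the definition of $D_T$.

We have $\sum_{i\le T}D_i=\nu_0(G)+\sum_{i<T}J_i$. By (2) and Lemma 6,
$$\sum_i\mathbb E[a_i]\le9\Big(5W^*+\frac{12000}{K}\sum_i\mathbb E[a_i]\Big).$$
The sums are finite and $9\cdot12000/K<1/2$. Therefore $\sum_i\mathbb E[a_i]\le90W^*$. Lemma 6 then bounds the terms $r_iF_i$.

The balls of radius $10r_i$ around $Y_i$ are disjoint, and each has $\mu_i$-measure at least $\delta r_i/2$. So Lemma 5 gives $r_i|Y_i|=O(a_i)$. Finally,
$$\mathbb E[r_i|S_i|]\le\mathbb E[r_i|Y_i|]+\tfrac12\,\mathbb E[r_{i-1}|S_{i-1}|].$$
Summing over $i$ completes the proof. ∎

### 2.4 Restoring the Original Lengths

Let $T$ be the first index with $r_T>333\cdot4C_0\,q\Lambda$. By Markov's inequality, $\Gamma\le4C_0W^*$ with probability at least $3/4$. Assume this event. Lemma 5 gives $r_T|\sigma_T|\le333a_T<r_T/q$, so $\sigma_T=0$. A run with $\sigma_T\neq0$ is discarded.

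We now have a cheap rounding for the lengths $\ell_T$, and must undo the collapses. A route may cross many collapsed regions, and we cannot pay for every crossing. The next lemma removes most crossings by changing the rounding at the seeds.

**Lemma 8.** Let $x(V)=0$ and $i<T$. With one minimum cost flow and $\tilde O(m)$ further time, we can find $x'\equiv x$ with $x'(V)=0$ and
$$|x'|\le2|x|+2|S_i|,\qquad W_i(x')\le W_{i+1}(x)+2R_i(|x|+|S_i|).$$

*Proof.* A shortest path forest from $S_i$ under $\ell_i$ divides the vertices of $A_i$ into *cells*, one for each seed. Its edges within the cells are inner. Contract every cell, and compute an optimal flow for $x$ under $\ell_{i+1}$ whose support is a forest. Its cost is $W_{i+1}(x)$.

Split this forest at the cells, giving each incident edge its own copy of the cell. In each resulting tree, pair supply with demand from the leaves upward. At a node, concatenate the lists of unpaired supplies, do the same for the demands, and pair their heads until one list is empty. This decomposes the flow into weighted paths of the same total cost, in linear time. Every pairing exhausts one of its two terminals, so the graph of pairs is acyclic.

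Call a path a *link* if both its ends are cells. A tree containing $j\ge1$ copies of cells has at most $j-1$ links. The trees and the cells are attached to each other as a forest, so there are at most $|S_i|$ links in total. The other paths have total weight at most $|x|(V\setminus A_i)$.

Now route $x$ under $\ell_i$. Move the entries of $x$ in each cell to its seed, at cost at most $R_i|x|(A_i)$. Extend each path that ends at a cell to the seed.

If a path ends at $v\in A_i$, its last edge lost at most $R_i-\mathrm{dist}_i(v,S_i)$ at that end, and the extension has length $\mathrm{dist}_i(v,S_i)$. The interior vertices of the path are outside $A_i$. So each path becomes at most $2R_i$ longer.

Finally, replace the weight of each link by its fractional part. Let $x'$ be the net outflow of the resulting routes. Then $x'\equiv x$, and the routes have total weight at most $|x|+|S_i|$. Both bounds follow. ∎

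Let $g_T=f_T$. For $i<T$, let $g_i$ equal $f_i$ on the inner edges of round $i$, and $g_{i+1}$ elsewhere.

**Lemma 9.** The cost of $g_0$ under $\ell_0$ is $O(\Gamma)$. Moreover,
$$\sum_{i<T}r_i\sum_{e\text{ cut in round }i}|g_i(e)|=O(\Gamma).$$

*Proof.* Let $\tau(e)$ be the first round in which $e$ is inner, or $T$ if there is none. Then $g_i(e)=f_{\tau(e)}(e)$ for all $i\le\tau(e)$. By Lemma 5,
$$\sum_e\ell_{\tau(e)}(e)\,|g_0(e)|\le\sum_{i<T}\mu_i(A_i)+\mu_T(G)\le333\,\Gamma .$$
All rounds in which $e$ is cut precede $\tau(e)$, and the toll from the last of them is still present in round $\tau(e)$. So the values $r_i$ of these rounds sum to at most $\frac43\ell_{\tau(e)}(e)$. This proves the second claim.

Each such round removes length at most $2R_i\le4Kr_i$ from $e$. Hence $\ell_0(e)\le(1+16K/3)\,\ell_{\tau(e)}(e)$, which proves the first claim. ∎

We next construct corrections $\xi_i\equiv b-\partial g_i$ of total zero, starting from $\xi_T=0$. Given $\xi_{i+1}$, define on the vertices of $A_i$
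$$\rho_i=b-y_i-\partial g_i=\sigma_i+\partial(f_i-g_i).$$
Only cut edges contribute to the last term. Lemmas 5 and 9 therefore give
$$\sum_{i<T}r_i|\rho_i|=O(\Gamma). \tag{6}$$

Let $x_i$ equal $\rho_i$ on $A_i$ and $\xi_{i+1}$ elsewhere. Then add $\xi_{i+1}(Q)-\rho_i(Q)$ at the root of each component $Q$ of $A_i$. This amount is an integer, since $\partial g_i(Q)=\partial g_{i+1}(Q)$. So $x_i\equiv b-\partial g_i$. The components have diameter zero under $\ell_{i+1}$, and thus
$$W_{i+1}(x_i)=W_{i+1}(\xi_{i+1}),\qquad |x_i|\le|\xi_{i+1}|+2|\rho_i|.$$

Let $\xi_i$ be the result of Lemma 8 applied to $x_i$. Because $r_{i+1}=4r_i$,
$$r_i|\xi_i|\le\tfrac12r_{i+1}|\xi_{i+1}|+r_i(4|\rho_i|+2|S_i|).$$
Summing and using (6), we get $\sum_ir_i|\xi_i|=O(\Gamma)$. The cost bounds of Lemma 8 now telescope to $W_0(\xi_0)=O(\Gamma)$.

We output $y=b-\partial g_0-\xi_0$. It is integral, it has the same total as $b$, and $W_0(b-y)=O(\Gamma)=O(W^*)$.

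Each round uses two minimum cost flows and $\tilde O(m)$ further time. We may assume $0\le b<1$. Lengths grow by at most $r_i$ in round $i$, and $|b-y_{i+1}|\le3|b-y_i|$. So after scaling by $q$, all data of the flow problems are integers of size $(mq\Lambda)^{O(1)}$. We have proved the following theorem.

**Theorem 1.** With probability at least $2/3$, we can compute an $O(1)$-approximation for the integer rounding problem in $m^{1+o(1)}\log^{O(1)}(2q\Lambda)$ expected time.

## 3 Exactly Balanced Clustering Algorithms

Give each point of $P$ mass $k/n$. For two measures of equal total mass, let $\mathcal T(\cdot,\cdot)$ be their minimum transportation cost, where a unit of mass pays the $z$-th power of the distance it moves. The function $\mathcal T^{1/z}$ satisfies the triangle inequality. Put $C^*=\frac kn\mathrm{OPT}$. This is the minimum value of $\mathcal T$ between $P$ and a sum of $k$ unit point masses.

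A *short spanner* of a point set is a graph on it, with the true distances as edge lengths, in which every pair is joined by a path of at most three edges and of length at most $c$ times their distance. In $\mathbb R^d$, a short spanner with $c=O(1/\epsilon)$ and $\tilde O(n^{1+\epsilon}\log2\Delta)$ edges can be built with high probability in $\tilde O(dn^{1+\epsilon}\log2\Delta)$ time. The Appendix recalls the construction of [18].

In this section, hidden constants depend polynomially on $c$.

### 3.1 Reduction to Integer Rounding

For squared distances, a flow along many short edges is much cheaper than one long move. Such a flow is useful only if each intermediate vertex has mass of its own to pass on. We therefore first gather the points at heavy *sites*, using radii in the style of Mettu and Plaxton [25].

**Lemma 10.** Given a short spanner of $P$ with $m$ edges, with high probability and in $\tilde O(m\log2\Delta)$ expected time we can move the points to distinct sites in $P$ so that the resulting masses satisfy $b(v)\ge1/4$ and $\mathcal T(P,b)=O(C^*)$.

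*Proof.* Let $R(p)$ be the smallest radius at which the ball around $p$ has mass at least $1/2$. Suppose an optimal center $o$ contributes $C_o$ to $C^*$. By Markov's inequality, mass at least $1/2$ lies within $(2C_o)^{1/z}$ of it. So $R(p)\le\|p-o\|+(2C_o)^{1/z}$. Averaging over the optimal assignment gives $\frac kn\sum_pR(p)^z=O(C^*)$.

From now on use distances in the spanner. For $t=0,1,2,4,\dots$, mark points by Lemma 3(i) with $\theta=1/2$. Add as sites a maximal set of marked points that are farther than $2t$ from each other and from all earlier sites. The *core* of a new site is its ball of radius $t$. Cores are disjoint and have mass at least $1/4$. Move each core to its site, and every other point to its nearest site.

Let $t(p)\le2cR(p)$ be the first value of $t$ at which $p$ is marked. From that time on, some site is within $2t(p)$ of $p$.

Suppose $p$ lies in a core of radius $t>t(p)$. Then $t\ge2t(p)$, so the site of this core is within $t+2t(p)\le2t$ of an earlier site. This is impossible. Hence every point moves at most $2t(p)\le4cR(p)$. ∎

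Build a short spanner of the sites, and give each edge $uv$ the length $\lceil\|u-v\|^z\rceil$. Together with $b$, this is an instance of integer rounding with $q=n$.

**Lemma 11.** This instance has $W^*=O(C^*)$.

*Proof.* By Lemma 10, transporting $b$ to the optimal centers costs $O(C^*)$. Moving a center to its nearest site at most doubles its distance from any site. We obtain an integer vector $y^*$ on the sites with $\mathcal T(b,y^*)=O(C^*)$.

Route each move along its spanner path. The new length of the path from $u$ to $v$ is at most $2(c\|u-v\|)^z$. ∎

### 3.2 From a Rounding to $k$ Centers

A rounding may have negative entries, and its flow may use long paths. We repair both.

**Lemma 12.** Given a rounding $y$ of this instance, with two minimum cost flows and nearly linear further time we can find an integer vector $y'\ge0$ of total $k$ with $\mathcal T(b,y')=O(W(b-y))$.

*Proof.* In this proof, flows may use any pair $uv$ of sites, at price $\lceil\|u-v\|^z\rceil$. Take an optimal flow for $b-y$ whose support is a forest. Direct each edge along its flow, and replace each value by its fractional part. Root the trees.

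*Bounding the flow at each site.* At each site $v$, divide the flow from $v$ to its children into consecutive groups of value exactly one, splitting edges where needed, and a remainder smaller than one. Do the same with the flow from its children. In every full group, replace the endpoint $v$ by the child in that group nearest to $v$, and drop loops.

This changes the net outflows by integers and at most doubles each distance. Each child lies in at most two groups. The flow incident to a site is now at most five: one from its old parent edge, two from acting as a replacement, and two from its own remainders.

Call the new flow $f$. The vector $b-\partial f$ is integral, and we write it as $y^+-y^-$ in positive and negative parts.

*Removing negative entries.* The flow $f$ sends $b+y^-$ to $y^+$. By path decomposition, part of it sends $y^-$ into the capacities $y^+$. By integrality, some integral flow $f'$ on the same arcs does this at no greater cost, with at most five units entering and five leaving each site. We compute it as a minimum cost flow with vertex capacities.

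Let $g=f-f'$ and $y'=b-\partial g$. Then $y'$ is integral and nonnegative, and its total is $k$. The flow $g$ costs $O(W(b-y))$, and at most $15$ units of it enter any site.

*Turning the flow into a transport.* Direct the arcs along $g$. Let $w(v)$ be $b(v)$ plus the inflow at $v$. This also equals $y'(v)$ plus the outflow at $v$.

Start a mass $y'(v)$ of random walkers at each site $v$. A walker at $v$ stops with probability $b(v)/w(v)\ge1/61$. It moves backward along an incoming arc $e$ with probability $g(e)/w(v)$.

The expected numbers of visits satisfy a linear system, which has a unique solution because the stopping probabilities are positive. The vector $w$ solves it. So the walkers stop with distribution $b$, and they cross each arc $e$ with total mass $g(e)$. This gives a transport between $y'$ and $b$, and proves the claim for $z=1$.

For $z=2$, let $l_1,l_2,\dots$ be the distances of the steps of a walk, numbered from its stopping end. By the Cauchy–Schwarz inequality,
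$$\Big(\sum_jl_j\Big)^2\le2\sum_jj^2l_j^2 .$$
Conditioned on any crossing of an arc, the number of later steps is dominated by a geometric variable with parameter $1/61$. So the factor $j^2$ has bounded conditional expectation. The transport therefore costs $O(1)$ times the cost of $g$. ∎

### 3.3 Algorithms for $k$-BMedian and $k$-BMeans

> **Algorithm 2: Exact $k$-BMedian / $k$-BMeans**
>
> 1. Build a short spanner of $P$, and compute the sites by Lemma 10.
> 2. Build the rounding instance of Section 3.1, and apply Theorem 1.
> 3. Compute $y'$ by Lemma 12. Place $y'(v)$ centers at each site $v$.
> 4. Take four copies of $P$. Join consecutive copies by arcs for both directions of each spanner edge $uv$, at cost $\lceil\|u-v\|^z\rceil$, and by free arcs between copies of the same point. Attach each center to its site in the last copy.
> 5. Compute an integral minimum cost flow that sends one unit from each point in the first copy, and gives each center between $\lfloor n/k\rfloor$ and $\lceil n/k\rceil$ units. Its $n$ paths define the clusters.
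> 6. Replace each center by the nearest member of its cluster.

By Lemmas 10–12 and Theorem 1, $\mathcal T(P,y')=O(C^*)$. So Step 5 has a fractional solution of cost $O(\mathrm{OPT})$, and hence an integral one. The $z$-th power of the distance from a point to its center is at most $3^{z-1}$ times the cost of its path. Step 6 at most doubles each distance.

Every step takes time almost linear in the sizes of the spanners, up to the factors $d$ and $\log^{O(1)}2\Delta$. A run succeeds with constant probability, so we keep the cheapest of $O(\log n)$ runs. Adjusting $\epsilon$ absorbs the factors $n^{o(1)}$.

**Theorem 2.** Fix $\epsilon\in(0,1/2]$. For every $k$ dividing $n$, Algorithm 2 with repetition yields, with high probability, a $(1/\epsilon)^{O(1)}$-approximation for exact $k$-BMedian and for exact $k$-BMeans in $\mathbb R^d$. Its expected running time is
$$O\big(dn^{1+\epsilon}\log^{O(1)}2\Delta\big).$$
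For any other $k\le n$, it returns $k$ clusters of sizes $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$, with the same guarantee relative to the fractional optimum of Remark 1.

In an abstract metric space, we first ignore the sizes. As in [13], we compute $O(k)$ centers whose unconstrained cost is within a constant factor of the best cost with $k$ centers. This takes $\tilde O(nk)$ time and succeeds with constant probability [5, 19].

Moving every point to its nearest such center costs $O(\mathrm{OPT})$. By the triangle inequality for $\mathcal T^{1/z}$, it suffices to cluster the moved points. They have a short spanner with $c=1$ and $O(n+k^2)$ edges: take a clique on one representative per location, and join every other point to its representative. For the sites we use a clique. Step 6 uses the original distances, and ensures $c_j\in P_j$.

**Corollary 1.** Suppose a distance can be read in constant time. With high probability, the metric versions of exact $k$-BMedian and $k$-BMeans can be approximated within an absolute constant factor in $(nk)^{1+o(1)}\log^{O(1)}2\Delta$ expected time.

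**Remark 2.** Exactly balanced $k$-center, the third problem of [13], is easier. Let $t$ be at least $2c$ times the optimal radius, and keep the spanner edges of length at most $t$. Every optimal cluster has diameter at most $t$ in this subgraph. So each component has size divisible by $n/k$. Also, for a maximal set with pairwise distances greater than $2t$, each Voronoi cell has at least $n/k$ points.

Following Khuller and Sussmann [21], process a spanning forest of adjacent cells from the leaves. Each cell forms full clusters, using the points it has received first, and passes fewer than $n/k$ of its own points to its parent. The radius is $O(t)$. Trying $t=0,1,2,4,\dots$ gives a constant factor within the time of Theorem 2.

**Remark 3.** Our constants are very large, and we have not optimized them. The proofs use exact balance, and they do not cover general size intervals $[L,U]$ with $L<U$. We leave open whether that case has a constant factor approximation in almost linear time.

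## Appendix

*Proof of Lemma 3.* Part (i) is a threshold form of Cohen's size estimation [8]. Draw a Poisson process with intensity $\mu/\theta$. It is enough to know which vertices are hit, and the first and last point on each edge. One run of Dijkstra's algorithm from these points tells, for every $v$, whether $B(v,t)$ is hit. This has probability $1-\exp(-\mu(B(v,t))/\theta)$. By Hoeffding's inequality, logarithmically many repetitions distinguish probabilities at least $1-e^{-1}$ from those below $1-e^{-1/2}$.

Part (ii) follows [16]. Repeatedly choose a uniformly random remaining candidate, and remove all candidates within distance $t$ of it. Maintain the distances to the chosen set by Dijkstra's algorithm, pruned at vertices whose distance does not improve.

Fix a vertex, and consider the remaining candidates that would improve its distance. When one of them is chosen, it is uniform among them, so their number at least halves in expectation. The vertex is thus scanned $O(\log|V|)$ times in expectation. ∎

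*Short spanners.* Join each group of coincident points by a star. Fix $C\ge16$, and consider each scale $t=1,2,4,\dots$ up to $2\Delta$. Use the hash function of [11],
$$p\mapsto\Big\lfloor\frac{\langle g,p\rangle+s}{Ct}\Big\rfloor ,$$
where $g$ is a standard Gaussian vector and $s$ is uniform in $[0,Ct)$. Points within distance $t$ collide with probability at least $1-1/C$. Points at distance at least $Ct$ collide with probability at most $1/2$.

Concatenate $\lceil4\log_2n\rceil$ independent such functions. A pair within distance $t$ now shares a bucket with probability $\Omega(n^{-8/C})$. Except with probability $n^{-2}$, all buckets have diameter less than $Ct$. Join each bucket by a star, and repeat $O(n^{8/C}\log n)$ times per scale.

With high probability, every pair is then joined by at most two edges of total length at most $4C$ times their distance. Take $C=8/\epsilon$.
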